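# A Truthful FPTAS for Emergency Demand Response with Winner Determination in Õ(n + ε^(−5/2)) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emergency demand response, the operator of a colocation data center buys energy reductions from $n$ tenants and covers the shortfall from backup storage. Chen, Ye, Ji, He, Xiang and Liu gave a deterministic truthful FPTAS for this problem. It selects the winners in $\tilde O(n^3/\epsilon)$ time and computes the payments in $\tilde O(n^4/\epsilon)$ time. We improve their theorem in two directions, for single-minded tenants with private sizes and costs and for positive integer data. First, we give a deterministic truthful $(1+\epsilon)$-approximate mechanism that selects the winners in $\tilde O(n+\epsilon^{-5/2})$ time and computes all payments exactly in $\tilde O(n+\epsilon^{-3})$ time. Second, we give another deterministic truthful FPTAS whose error depends only on the purchases in which its outcome differs from the optimum. It needs $\tilde O(n/\epsilon^2)$ time for the winners and for each payment. Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the largest input number.

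**Keywords:** Emergency Demand Response; Mechanism Design; Knapsack Problem; Critical Payments; Proximity

## I. Introduction

During a grid emergency, a colocation data center must cut its consumption at short notice. The servers belong to the tenants, so the operator runs a reverse auction and uses backup energy storage (BES) for whatever it does not buy. The task of making this auction truthful and efficient is called MEDR. It contains min-knapsack, so exact optimization is NP-hard.

Zhang et al. [2] gave a 2-approximation that is truthful in expectation. Chen et al. [1] gave a deterministic truthful FPTAS. Its allocation takes $O(n^3\epsilon^{-1}\log c_{\max})$ time, and each payment is found by a binary search that reruns the allocation.

Without incentives, knapsack has much faster approximation schemes. Two difficulties arise in using them. They treat items of different costs differently, so a winner who lowers its price may change class and lose. Also, truthfulness requires an exact threshold for each of up to $n$ winners.

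We make two contributions.

- **Running time (Theorem 2).** We give a deterministic truthful FPTAS that finds the winners in $\tilde O(n+\epsilon^{-5/2})$ time. If there are $k$ winners, all payments take $\tilde O(n+\epsilon^{-5/2}+\min\{k,1/\epsilon\}\,\epsilon^{-2})$ time. Up to logarithmic factors, both bounds improve on [1] whenever $1/\epsilon\ll n^2$. For still smaller $\epsilon$, the linear dependence on $1/\epsilon$ in [1] is better.
- **Approximation guarantee (Theorem 3).** We give a second deterministic truthful FPTAS whose excess cost is at most $\epsilon$ times the cost of what the optimum buys and the mechanism does not.

The first mechanism rounds the *total* cost of each cost class to a unit that divides every class boundary. A tenant can then cross a boundary without disturbing the rounding, which gives monotonicity. We minimize the rounded objective exactly, using an all-capacities knapsack algorithm, and search for all thresholds together.

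Section II states the problem. Section III presents the mechanisms, and Section IV supplies a data structure that the first one uses. Section V discusses related work, and Section VI concludes.

## II. Problem Statement

We use the model of [1]. The operator needs a reduction of $W$, and BES costs $\alpha$ per unit. Tenant $i$ has a private type $(e_i,c_i)$ and bids a size and a cost $(s_i,b_i)$. A winner must deliver $s_i$. Tenants are *single-minded*: delivery costs $c_i$ if $s_i\le e_i$ and has infinite cost otherwise. A winner's utility is its payment minus its cost, and a loser's utility is zero.

We absorb the power usage effectiveness factor into the sizes. We assume that $W$, $\alpha$ and all sizes and costs are positive integers, and that $0<\epsilon\le1$. Write $s(S)=\sum_{i\in S}s_i$, and similarly for other quantities, and let $z^+=\max\{z,0\}$. The optimal social cost for the given bids is

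$$OPT=\min_S\ \big\{b(S)+\alpha\,(W-s(S))^+\big\},\qquad 1\le OPT\le\alpha W .$$

**Definition 1.** A mechanism is *truthful* if bidding the true type maximizes each tenant's utility, whatever the others bid. It is *individually rational* if that utility is never negative. It is *$\rho$-approximate* if its social cost is at most $\rho\cdot OPT$.

## III. Approximated Truthful Mechanism

Let $w=2^J$ be the least power of two with $(4J+5)/w\le\epsilon$. Thus $w=\tilde O(1/\epsilon)$.

For an integer $c$ with $2^e\le c<2^{e+1}$, let $\hat c$ be $c$ rounded up to a multiple of $2^e/w$. This map is nondecreasing and integer-valued, and $c\le\hat c\le(1+1/w)c$. A rounded value in $[2^e,2^{e+1})$ equals $a2^e/w$ for an integer $a\in[w,2w)$.

Ties affect the payments, so we break them explicitly. The *label* of tenant $i$ is

$$\lambda_i=(s_i,\,-i,\,u_{\hat b_i}),$$

where $u_c$ is the unit vector indexed by the rounded cost $c$. Smaller costs come first among these coordinates. Labels are compared lexicographically, and the label of a set is the sum of its members' labels. A larger label therefore never has a smaller size. Section IV implements every label operation we need in $\tilde O(1)$ time.

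### A. Dynamic Programming Model

A *table* assigns labels to some of the integers in an interval. A *group move* changes the index by $ka$ and the label by $\Lambda(k)$, for a chosen $k\in\{0,\dots,m\}$. Here $a\ne0$ is fixed and $\Lambda$ is concave. Among items of equal weight, adding the $k$ best is a group move, and so is removing the $k$ worst. The following fact is standard [11], [12].

**Lemma 1.** *Given access to $\Lambda$, the best result of a group move at every index of a table of length $L$ can be computed in $\tilde O(L)$ time.*

*Proof.* Give missing entries a very negative size, and extend $\Lambda$ concavely to all integers with very steep slopes. Results that use these artificial values are discarded afterwards. In each residue class modulo $a$, we need the row maxima of a matrix $f(q)+\Lambda(p-q)$. By concavity, the last maximizing column is nondecreasing in the row. Solve the middle row and recurse. ∎

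The next lemma is a variant of one in [15]. We include a proof, which follows Sárközy's method of popular sums [14]. Put $D_0=\lceil27\sqrt{wJ}\,\rceil$.

**Lemma 2.** *Let $A$ be a set of $D\ge D_0$ integers in $[w,2w)$. Let $B$ be a multiset of at least $176wJ/D$ integers in $[w,2w)$. Then $A$ and $B$ have nonempty subsets with equal sums.*

*Proof.* The set $A$ has at least $D^2/4$ unordered pairs. Pairs with the same sum are disjoint, so each sum has at most $D/2\le w/2$ representations. Group the sums dyadically by their number of representations. We obtain $r\le D/2$ and a set $P\subseteq[2w,4w)$ of sums, each with at least $r$ representations, such that

$$r|P|\ge D^2/(8J),\qquad\text{and hence}\qquad |P|\ge D/(4J).$$

Let $p=\max P$, $d=\gcd P$ and $k=\lceil8w/|P|\rceil$. Modulo $p$, the elements of $P$ are distinct, include $0$, and generate $d\mathbb Z_p$. In particular $d\le4w/|P|$. Since $|P|\le 2w$, we get

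$$4k+d\le44w/|P|\le176wJ/D .$$

Kneser's theorem [22] states that the $k$-fold sumset $kP\subseteq\mathbb Z_p$, with stabilizer $H$, satisfies $|kP|\ge k|P+H|-(k-1)|H|$. If $kP\ne d\mathbb Z_p$, then $P$ meets at least two cosets of $H$. This gives $|kP|>k|P|/2>p$, which is impossible. So $kP=d\mathbb Z_p$. By adding copies of $p$, every multiple of $d$ that is at least $4wk$ is a sum of elements of $P$.

Take $4k+d$ elements of $B$. Any $d$ integers have a nonempty subset whose sum is divisible by $d$. Extracting such subsets repeatedly gives more than $4k$ elements whose sum $\sigma$ is divisible by $d$. Then $4wk\le\sigma<2w(4k+d)$, so $\sigma$ is a sum of $m\le44w/|P|$ elements of $P$.

Finally, $D\ge D_0$ gives $r\ge88w/|P|\ge2m$. We can therefore choose greedily $m$ disjoint pairs of $A$ that represent these elements. ∎

**Theorem 1.** *Consider $m$ tenants whose rounded costs are $a_ig$, for a common unit $g$ and integer weights $a_i\in[w,2w)$. The largest label of a set of weight at most $t$ can be computed for all $t=0,\dots,T$ in total time $\tilde O(m+w^2+T\sqrt w)$.*

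*Proof.* Sort the tenants by decreasing $\lambda_i/a_i$. These vectors are distinct. Identify the tenants with their positions, and let $P_q$ be the weight of the prefix $[1,q]$. Call a set *extremal* if it has the largest label among sets of the same weight. It suffices to find the labels of the extremal sets of weight at most $T$ and take prefix maxima.

*Exchange.* Let $X$ be extremal. For every $q$, the sets $[1,q]\setminus X$ and $X\cap(q,m]$ have no nonempty subsets of equal weight, since exchanging them would increase the label. Put $R_D=352w^2J/D$. For $D\ge D_0$, Lemma 2 gives:

> (∗) If one of $[1,q]\setminus X$ and $X\cap(q,m]$ contains $D$ distinct weights, then the other has total weight less than $R_D$.

*Blocks.* Cut the order into blocks, closing a block as soon as it contains $2D_0$ distinct weights. We process only the blocks $(l,r]$ with $P_l\le T$. There are at most $1+T/(2D_0w)$ of them.

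Fix such a block. For $D=D_0,2D_0,4D_0,\dots$, define:

- $q_D$, the least $q$ for which $(r,q]$ has $2D$ distinct weights, or $m$ if there is none;
- $p_D$, the largest $p$ for which $(p,l]$ has $2D$ distinct weights, or $0$ if there is none.

The intervals $I_D=(p_D,q_D]$ are nested. We stop at the first $D$ with $2D>w$, where $I_D=[1,m]$.

We claim that every extremal $X$ with $P_l\le a(X)\le P_r$ satisfies

$$a(X\cap(q_D,m])<R_D,\qquad a([1,p_D]\setminus X)<R_D. \tag{1}$$

For the first inequality, assume $q_D<m$. Within $(r,q_D]$, either the tenants outside $X$ or those inside $X$ have $D$ distinct weights. In the former case, apply (∗) at $q_D$. In the latter case, (∗) at $r$ gives $a([1,r]\setminus X)<R_D$. Since $a(X)\le P_r$, we also have $a(X\cap(r,m])\le a([1,r]\setminus X)$.

For the second inequality, assume $p_D>0$. If $X\cap(p_D,l]$ has $D$ distinct weights, apply (∗) at $p_D$. Otherwise $(p_D,l]\setminus X$ has $D$ distinct weights, and (∗) at $l$ gives $a(X\cap(l,m])<R_D$. Since $a(X)\ge P_l$, we also have $a([1,l]\setminus X)\le a(X\cap(l,m])$. This proves (1).

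*Tables.* Start from a table containing only the set $[1,l]$, at index $P_l$. Tenants at positions up to $l$ may be removed, and later tenants may be added. Tenants of equal weight on the same side and in the same stage form one group move.

For $D$ in decreasing order, process $I_{2D}\setminus I_D$ and keep only the indices within $R_D$ of $P_l$. Then process $I_{D_0}$, removals first, and keep the indices in

$$\big[P_{p_{D_0}}-R_{D_0},\ \min\{P_{q_{D_0}},T\}+R_{D_0}\big].$$

Every entry is the label of a set of the indicated weight. Let $X$ be extremal with $P_l\le a(X)\le\min\{P_r,T\}$. It takes the best tenants of each weight, so it is reached by group moves. By (1), its intermediate weights stay in the retained ranges. Thus the final table contains its label.

*Time.* Keep a sorted list with prefix sums for each weight. The intervals and groups of a block are then found by binary search in $\tilde O(w)$ time. Stage $D$ has $O(D)$ groups and length $O(R_D)$, so it costs $\tilde O(w^2)$ by Lemma 1.

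The last stage has $O(D_0)$ groups. The interval $I_{D_0}$ lies within the block and its two neighbors. Hence the last-stage lengths sum to at most $3T$ plus $O(R_{D_0})$ per block. The total is $\tilde O(m+D_0T)$ plus $\tilde O(w^2)$ per block, as claimed. ∎

### B. Monotone FPTAS Model

The *scales* are $K=1,2,4,\dots$, up to the first power of two that is at least $2\alpha W$. At scale $K$, put $\delta=K/w$. Tenant $i$ is

- *cheap* if $\hat b_i<\delta$;
- in *class* $j\in\{1,\dots,J\}$ if $2^{j-1}\delta\le\hat b_i<2^j\delta$;
- unavailable if $\hat b_i\ge K$.

A *plan* at scale $K$ consists of sets $S_j$ of class-$j$ tenants, fractions $x_i\in[0,1]$ for the cheap tenants, and a BES amount $y\ge0$. With $S=\bigcup_jS_j$, it must satisfy $s(S)+\sum_is_ix_i+y\ge W$. Its *score* is

$$\sum_{j=1}^J\big\lceil\hat b(S_j)\big\rceil_\delta+\sum_{i\text{ cheap}}\hat b_ix_i+\alpha y, \tag{2}$$

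where $\lceil\cdot\rceil_\delta$ rounds up to a multiple of $\delta$. The plan is *valid* if its score is at most $K$. It *uses* $i$ if $i\in S$ or $x_i>0$. Its *key* is $(K,\text{score},-\lambda(S))$, ordered lexicographically.

Given $S$, the score is minimized by the following greedy rule. List the cheap tenants with $\hat b_i/s_i\le\alpha$ by increasing ratio, breaking ties by index. Cover $(W-s(S))^+$ fractionally from this list and then from BES. At most one $x_i$ lies strictly between 0 and 1. Let $G(z)$ be the cost of covering $z^+$ in this way. The function $G$ is convex and nondecreasing, and it can be evaluated by binary search.

> **Algorithm 1.**
> 1. Find a valid plan of least key, with $(x,y)$ given by the greedy rule.
> 2. Accept in full every tenant that the plan uses.
> 3. Cover the remaining demand by BES.

The plan in Step 1 is unique. For each rounded cost, an optimal $S$ takes the tenants of largest label, since otherwise a swap would improve the key. The label $\lambda(S)$ records how many it takes, so it determines $S$.

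**Lemma 3.** *Algorithm 1 is $(1+\epsilon)$-approximate and runs in $\tilde O(n+w^{5/2})$ time.*

*Proof.* At any scale where all tenants of an optimal solution are available, that solution is a plan of score at most

$$(1+1/w)\,OPT+J\delta. \tag{3}$$

If $K\ge2\,OPT$, these tenants are available and (3) is at most $K$, because $w\ge2J+1$. So a valid plan exists, and the selected scale satisfies $K<4\,OPT$.

If some optimal tenant is unavailable at the selected scale, then $K\le(1+1/w)OPT$. In either case the selected score is at most (3). Accepting the fractional tenant in full adds less than $\delta$. The social cost is therefore at most $(1+(4J+5)/w)\,OPT\le(1+\epsilon)OPT$.

For the running time, fix a scale. In class $j$, the unit $g_j=2^{j-1}\delta/w$ divides $\delta$, the weights lie in $[w,2w)$, and $K/g_j\le w^2$. Apply Theorem 1 to each class and sample its table at the budgets $0,\delta,\dots,w\delta$. Combining the classes by direct $(\max,+)$-convolution takes $\tilde O(w^2)$ time and gives

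$$A(\tau)=\max\Big\{\lambda(S):\ \sum_j\lceil\hat b(S_j)\rceil_\delta\le\tau\delta\Big\},\qquad0\le\tau\le w .$$

Let $z_\tau$ be $W$ minus the size coordinate of $A(\tau)$, and compute

$$\min_\tau\ \big(\tau\delta+G(z_\tau),\ -A(\tau)\big). \tag{4}$$

Each candidate in (4) is at least the pair $(\text{score},-\text{label})$ of some plan. Conversely, each valid plan is matched or beaten by the candidate at its own rounded total. Thus (4) decides whether the scale has a valid plan and identifies the best one. There are $O(\log(2\alpha W))$ scales. ∎

#### 1) Monotone

**Definition 2.** A bid $(s_i',b_i')$ is *higher* than $(s_i,b_i)$ if $s_i'\ge s_i$ and $b_i'\le b_i$. An algorithm is *monotone* if a winner still wins after making a higher bid.

**Lemma 4.** *Suppose $i$ makes a higher bid with $(s_i',\hat b_i')\ne(s_i,\hat b_i)$. Every valid plan that uses $i$ yields a valid plan for the new bids, at the same scale, with a strictly smaller key.*

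*Proof.* There are four cases.

(a) *The tenant was cheap.* Replace $x_i$ by $x_is_i/s_i'$. The coverage is unchanged and the score strictly decreases.

(b) *The tenant was in a class and becomes cheap.* Remove it from $S$ and set $x_i=1$. Its rounded class total drops by at least $\delta$, while the new term is $\hat b_i'<\delta$. The score strictly decreases.

(c) *The tenant stays in its class.* Keep the plan. The score does not increase. The label strictly increases, because either the size grows or the unit vector moves to an earlier coordinate.

(d) *The tenant moves from class $j$ to class $j'<j$.* Keep $S$. The boundary $M=2^{j'}\delta$ satisfies $\hat b_i'<M\le\hat b_i$. Since $M$ is a multiple of $\delta$, we have $\lceil v\pm M\rceil_\delta=\lceil v\rceil_\delta\pm M$ for all $v$. So the rounded total of class $j$ drops by at least $M$, and that of class $j'$ rises by at most $M$. The label strictly increases as in (c). ∎

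**Lemma 5.** *Algorithm 1 is monotone.*

*Proof.* Let a winner $i$ make a higher bid. If its size and rounded cost are unchanged, so is the outcome. Otherwise the least key strictly decreases, by Lemma 4. Plans that do not use $i$ keep their validity and their keys, so none of them attains the new minimum. ∎

#### 2) Payment

**Definition 3.** Fix the other bids. The *critical value* $\theta_i(s)$ is the largest integer $b$ for which the bid $(s,b)$ wins, or $0$ if there is none. A winner is paid $\theta_i(s_i)$, and a loser is paid nothing.

For Algorithm 1, critical values are below $4\alpha W$, since larger bids are unavailable at every scale. The next lemma is the usual criterion [5], [3].

**Lemma 6.** *A monotone algorithm with finite critical values and these payments is truthful and individually rational.*

*Proof.* By monotonicity, $(s,b)$ wins exactly when $b\le\theta_i(s)$, and $\theta_i$ is nondecreasing. Truthful bidding gives utility $(\theta_i(e_i)-c_i)^+$. A losing bid gives zero. A winning bid gives at most $\theta_i(e_i)-c_i$ if $s\le e_i$, and $-\infty$ otherwise. ∎

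**Lemma 7.** *If Algorithm 1 selects $k$ winners, all their critical values can be computed in $\tilde O(n+w^{5/2}+\min\{k,w\}\,w^2)$ time.*

*Proof.* Run the $k$ binary searches over $[b_i,4\alpha W]$ in parallel. In each round, every winner $i$ has a rounded trial cost $c\ge\hat b_i$. We must decide whether $i$ wins when it alone changes its cost to $c$.

Let $K^*$ be the scale selected for the actual bids. By Lemma 4, a trial cannot create a valid plan at a smaller scale. It suffices to find, for each scale $K\ge K^*$ and each trial, the best valid plan and whether it uses $i$. Fix such a scale.

*Winners that are not cheap at $K$.* These winners belong to the set $S$ selected at $K^*$. Each has rounded cost at least $K^*/w$, and their total is at most $K^*$. So there are at most $\min\{k,w\}$ of them.

For each of them, we compute its class table with that tenant omitted. First apply Theorem 1 to the losers of the class. Then split its winners into two halves, insert one half and recurse on the other, and do the same with the halves exchanged. Each winner is inserted $O(\log w)$ times into a table of length $O(w^2)$.

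From these tables, (4) gives the best plan without $i$ in $\tilde O(w^2)$ time. If $c<K$, we also need the best plan with $i$. Sample the table of the class containing $c$, with $i$ omitted, at the budgets $\tau\delta-c\ge0$. Add the trial label $(s_i,-i,u_c)$, convolve, and apply (4). Comparing the two keys settles the trial at this scale, because the best plan is unique.

*Winners that are cheap at $K$.* Omitting such a winner does not change the class tables. For each distinct trial cost $c\in[\delta,K)$, compute a table $A^c$ in the same way as $A$, but with the budgets of the class containing $c$ reduced by $c$. There are at most $\min\{k,Jw\}$ such costs, and each takes $\tilde O(w^2)$ time.

The function $G$ does change. If $i$ is not in the greedy list, deleting it has no effect. Otherwise, let $v$ be the total size ahead of it. Deleting $i$ gives

$$G_i(z)=\begin{cases}G(z),&z\le v,\\ G(z+s_i)-\hat b_i,&z>v.\end{cases}$$

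If $c\ge\delta$, the best plan without $i$ is given by (4) with $A$ and $G_i(z)$. If also $c<K$, the best plan with $i$ is given by (4) with $A^c$ and $G_i(z-s_i)$, after adding the trial label to the result.

If $c<\delta$ and $c/s_i>\alpha$, the tenant is not used, and we apply (4) with $A$ and $G_i$. In the remaining case, let $v'$ be the total size of the other tenants ahead of its new position in the list. We apply (4) with $A$ and

$$H(z)=\begin{cases}G_i(z),&z\le v',\\ G_i(v')+c\,(z-v')/s_i,&v'<z\le v'+s_i,\\ G_i(z-s_i)+c,&z>v'+s_i.\end{cases}$$

The tenant is then used exactly when the minimizing $z_\tau$ exceeds $v'$.

*Batching the cheap winners.* Each function above has $O(1)$ pieces. Up to an additive constant, each piece is $G(z+\sigma)$ or $\sigma z$ for a parameter $\sigma$. In each table, labels are nondecreasing in $\tau$ and $z_\tau$ is nonincreasing. A trial therefore reduces to $O(1)$ queries for the largest minimizer, over an interval of indices, of

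$$\tau\delta+G(z_\tau+\sigma)\qquad\text{or}\qquad\tau\delta+\sigma z_\tau .$$

For $\tau<\tau'$, the value at $\tau$ minus the value at $\tau'$ is nondecreasing in $\sigma$. This follows from $z_\tau\ge z_{\tau'}$ and, for the first form, the convexity of $G$. On a fixed interval, the largest minimizer is therefore nondecreasing in $\sigma$.

Split each query into $O(\log w)$ dyadic intervals. For each table, dyadic interval and form, sort the queries by $\sigma$, answer the median query by a scan, and recurse on both sides. An interval of length $L$ with $q$ queries takes $\tilde O(L+q)$ time. Over all tables this is $\tilde O(n+w^2)$.

The numbers of rounds and scales are logarithmic, which completes the proof. ∎

**Theorem 2.** *For single-minded tenants with private sizes and costs and positive integer data, Algorithm 1 with critical payments is deterministic, truthful, individually rational and $(1+\epsilon)$-approximate. It selects the winners in $\tilde O(n+\epsilon^{-5/2})$ time. With $k$ winners, its total time including all payments is*

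$$\tilde O\big(n+\epsilon^{-5/2}+\min\{k,1/\epsilon\}\,\epsilon^{-2}\big)\ \le\ \tilde O(n+\epsilon^{-3}).$$

*Proof.* Lemmas 5 and 6 give the incentive properties. Lemmas 3 and 7 give the ratio and the running times, since $w=\tilde O(1/\epsilon)$. ∎

### C. Exact Model for Rounded Bids

A ratio of $1+\epsilon$ says little when one indispensable tenant is very expensive, because the permitted error may exceed the cost of all other purchases. We now remove this weakness by minimizing the rounded cost exactly, without scales.

Represent BES by items of size $2^h$ and rounded cost $\hat\alpha2^h$, for $0\le h\le\lfloor\log_2W\rfloor$. Their subsets supply every integer amount up to $W$.

> **Algorithm 2.** Among the sets of tenants and BES items of total size at least $W$, select one of least rounded cost and, subject to that, of largest size. Break remaining ties deterministically from the sizes and rounded costs.

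**Theorem 3.** *Under the assumptions of Theorem 2, Algorithm 2 with critical payments is deterministic, truthful and individually rational. Its winners $S$ and BES amount $y$ satisfy*

$$b(S\setminus O)+\alpha(y-y')^+\ \le\ (1+\epsilon)\big[b(O\setminus S)+\alpha(y'-y)^+\big] \tag{5}$$

*for every tenant set $O$ and every $y'\ge(W-s(O))^+$. In particular, it is $(1+\epsilon)$-approximate. The winners, and each payment, can be computed in $\tilde O(n/\epsilon^2)$ time.*

*Proof.* Suppose a winner makes a higher bid that changes its size or rounded cost. The pair (rounded cost, $-$size) of the selected set strictly decreases, while sets without this winner are unaffected. So the algorithm is monotone. Bids above $\hat\alpha W$ lose, and Lemma 6 applies.

By optimality, $\hat b(S)+\hat\alpha y\le\hat b(O)+\hat\alpha y'$. Subtract $\hat b(S\cap O)+\hat\alpha\min\{y,y'\}$ from both sides and use $c\le\hat c\le(1+\epsilon)c$. This gives (5). Adding back the common purchases gives the ratio.

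For the running time, we use a folklore digit-by-digit dynamic program. There are $N=n+O(\log 2W)$ items. Write each rounded cost as $a2^e$, with integers $1\le a<2w$ and $e\ge0$. Fix an integer budget $Z$ with binary digits $\zeta_0,\zeta_1,\dots$. For an integer $t\ge0$, let $f_e(t)$ be the largest size obtainable from items of exponent at most $e$ within the budget

$$t2^e+(Z\bmod2^e).$$

This function is constant for $t\ge2wN$. For $e\ge1$, the budget equals $(2t+\zeta_{e-1})2^{e-1}+(Z\bmod2^{e-1})$. So $f_e$ is obtained from the table $t\mapsto f_{e-1}(2t+\zeta_{e-1})$ by inserting the items of exponent $e$ with weights $a$. For $e=0$ we start from the zero table.

Each exponent needs fewer than $2w$ group moves, which take $\tilde O(Nw^2)$ time by Lemma 1. If $E$ is the largest exponent, the largest size within budget $Z$ is $f_E(\lfloor Z/2^E\rfloor)$. Binary search finds the least $Z$ for which this size reaches $W$, and backtracking recovers the set. Another binary search gives each critical value. ∎

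## IV. Implementation

It remains to implement labels. At a fixed scale, store a label as two integers and one count vector for each of the $J$ classes. Store each count vector as a complete binary tree with $w$ leaves. Equal subtrees are shared: a balanced search tree gives one identifier to each leaf value and to each pair of child identifiers.

The algorithms use three operations.

- A group move or an insertion changes one count, and so creates $O(\log w)$ nodes.
- A comparison finds the first differing coordinate by descending through unequal identifiers.
- A convolution adds labels supported on different classes, and so copies $O(J)$ pointers.

Each operation is deterministic and takes $\tilde O(1)$ time. The ratios $\lambda_i/a_i$ have three nonzero coordinates and are compared directly. All other quantities are integers or ratios of integers with $\tilde O(1)$ bits, so the stated bounds also hold for bit operations.

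## V. Related Works

The closest work is that of Chen et al. [1], whose model and use of critical payments we follow. Their mechanism builds on the monotone FPTAS of Briest, Krysta and Vöcking [3] and the composition technique of Mu'alem and Nisan [4]. Our minimization over bid-independent scales comes from the same line of work. Other monotone knapsack schemes appear in [6] and [7]. To our knowledge, the bounds for all these schemes are superlinear in $n$. Kothari, Parkes and Suri [8] compute all payments with logarithmic overhead, but their mechanism is only approximately strategyproof.

Several of our tools come from knapsack algorithms without incentives. The separation of cheap items and the rounding by magnitude go back to Ibarra and Kim [9] and Lawler [10]. Chan [13] combines classes by convolution. The nested intervals in Theorem 1 follow the proximity arguments of Chen, Lian, Mao and Zhang [15], [18], Jin [16] and Bringmann [17]. Theorem 1 applies them block by block to obtain exact values at all capacities. Our additions are the monotone score (2), its exact minimization, and the joint computation of its critical values.

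Without truthfulness, knapsack has an FPTAS running in $\tilde O(n+\epsilon^{-2})$ time [18], [19]. More generally, it has one running in $\tilde O(n+\epsilon^{-\rho})$ time whenever $(\min,+)$-convolution has deterministic exponent $\rho\in[1,2]$ [20]. These schemes are not known to be monotone, and we do not match their running times.

Algorithm 2 returns an exact optimum of a slightly perturbed instance. It is therefore a certified algorithm in the sense of Makarychev and Makarychev [21], and (5) is the usual consequence of that property. Theorem 3 obtains this guarantee together with truthfulness in fully polynomial time.

## VI. Conclusions

For single-minded tenants and positive integer data, MEDR has a deterministic truthful FPTAS that selects the winners in $\tilde O(n+\epsilon^{-5/2})$ time and computes all payments in $\tilde O(n+\epsilon^{-3})$ time. A second truthful FPTAS confines its error to the purchases on which it differs from the optimum. We leave open whether a truthful mechanism can match the fastest knapsack schemes, and whether all payments can always be computed as quickly as the winners.
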